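# On the Impact of Removing a Sample in Reconstructing Graph Signals: A Proof by Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares is a standard way to recover a bandlimited graph signal from noisy values at some of the vertices. Sripathmanathan, Dong and Bronstein proved that discarding an observation lowers the expected error exactly when the signal-to-noise ratio is below an explicit threshold. We prove their theorem in full, replacing its singular value and eigenvalue interlacing argument by a one-line matrix identity. The same identity gives their two results on sequential sampling.

## I. Introduction

Graph signal processing treats data on a network as a signal on its vertices. Measuring every vertex is often too expensive, so one measures a subset and infers the rest, commonly by least squares (LS). When the measurements are noisy, an extra one can make the result worse. Sripathmanathan, Dong and Bronstein [1, Theorem 1] determined exactly when this happens, for every sample set and every noise level.

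This paper makes two contributions. First, we give a simpler proof of that theorem, whose only matrix inequality is that an orthogonal projection cannot increase the norm. Second, we show that the identity behind this proof, read from the other side, yields Theorems 2 and 3 of [1]. The three theorems are due to [1], but none of its lemmas is assumed here.

## II. Related Work

The difficulty in these results is to compare the pseudoinverse of a matrix before and after a row is deleted, with no assumption on rank. We group earlier work by how it makes this comparison.

### A. Eigenvalue Interlacing

The proof in [1] goes through six lemmas. It uses the singular value decomposition to write the noise sensitivity as a sum of reciprocals of non-zero eigenvalues. It then applies Cauchy's interlacing theorem and pairs the terms of two such sums, keeping track of the zero eigenvalues. The extended paper [2] restates the theorem as its Corollary 1.1 and describes its Lemmas 4–7 as closely following [1]. We know of no other published proof. An analogous comparison for the spectral norm appears in [3, Theorem II.3].

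### B. Update Formulas and Matrix Orderings

One could instead compute the new pseudoinverse by Greville's formula [4] and expand its norm. For matrices of full row rank, Nakkiran [5, Section 3.3] computes the change using Schur complements and the Sherman–Morrison formula. Another route is the theorem that pseudoinversion reverses the order of positive semidefinite matrices of equal rank [6]. Each of these routes moves the work into a result that needs its own proof.

### C. Projection Arguments

Our argument is closest to the classical proofs of the Gauss–Markov theorem and of Penrose's minimum-norm property [7]. There, LS is exhibited as an orthogonal projection of a competing solution. We borrow that idea, taking as competitor the estimator that ignores one vertex. In the opposite direction, Shen, Song, Ding and Sekhon [8, Theorem 3.1(b)] show that, under full row rank, LS on a subsample is a projection of LS on the whole sample. Appendix B proves the one-row version of this without the full-rank assumption.

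## III. Preliminaries

### A. Graph Signals and Sampling

Take a graph on $N$ vertices with a symmetric positive semidefinite shift operator, and fix $1\le k\le N$. The columns of $U_k\in\mathbb R^{N\times k}$ are orthonormal eigenvectors for the $k$ smallest eigenvalues. Signals in their span are called *$k$-bandlimited*.

For a vertex set $\mathcal S$, the matrix $M_{\mathcal S}\in\mathbb R^{|\mathcal S|\times N}$ restricts a signal to $\mathcal S$. We call $\mathcal S$ a *uniqueness set* if this restriction determines every $k$-bandlimited signal, that is, if $M_{\mathcal S}U_k$ has rank $k$.

### B. Pseudoinverses and Projections

Let $X$ be a real matrix. By definition, $X^\dagger z$ is the unique vector in the row space $\operatorname{row}(X)$ that $X$ maps to the orthogonal projection of $z$ onto the column space $\operatorname{col}(X)$. Thus:

- $XX^\dagger$ is the orthogonal projection onto $\operatorname{col}(X)$;
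- $X^\dagger X$ is the orthogonal projection onto $\operatorname{row}(X)$;
- $X^\dagger XX^\dagger=X^\dagger$.

An orthogonal projection $P$ satisfies $\|P\|_F^2=\operatorname{tr}P=\operatorname{rank}P$, and it does not lengthen any vector.

### C. Reconstruction

LS reconstruction of a signal $y$ observed on $\mathcal S$ returns the bandlimited best fit of least norm:

$$\hat x=R_{\mathcal S}M_{\mathcal S}y,\qquad R_{\mathcal S}=U_k(M_{\mathcal S}U_k)^\dagger .$$

The empty set gives $\hat x=0$. The usual conventions for empty matrices cover this case below.

## IV. Problem Setting

We work in the model of [1]:

- The clean signal is $x=U_kc$ with $c\sim\mathcal N(0,I_k)$.
- The noisy signal is $y=x+\sigma\epsilon$, where $\sigma>0$ and $\epsilon\sim\mathcal N(0,I_N)$ is independent of $c$.
- The signal-to-noise ratio is $\mathrm{SNR}=k/(N\sigma^2)>0$.
- The loss is $\mathrm{MSE}_{\mathcal S}=\|x-\hat x\|_2^2$ under LS reconstruction.

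The size of $\mathcal S$ and the rank of $M_{\mathcal S}U_k$ are arbitrary.

## V. Main Results

Fix $v\in\mathcal S$ and put

$$A=M_{\mathcal S}U_k,\qquad B=M_{\mathcal S\setminus\{v\}}U_k,\qquad d=\operatorname{rank}A-\operatorname{rank}B .$$

We list $v$ last in $\mathcal S$, so $B$ is $A$ without its last row and $d\in\{0,1\}$.

**Definition V.1** ([1]). We say that removing $v$ *improves* $\mathcal S$ when $\mathbb E[\mathrm{MSE}_{\mathcal S\setminus\{v\}}]<\mathbb E[\mathrm{MSE}_{\mathcal S}]$. The associated *threshold* is

$$\tau(\mathcal S,v)=\frac kN\,\Delta_2(\mathcal S,v),\qquad \Delta_2(\mathcal S,v)=\|R_{\mathcal S}\|_F^2-\|R_{\mathcal S\setminus\{v\}}\|_F^2 .$$

Since $U_k$ preserves lengths,

$$\Delta_2(\mathcal S,v)=\|A^\dagger\|_F^2-\|B^\dagger\|_F^2. \tag{1}$$

We start, as [1] does, from the bias–variance decomposition. The reconstruction error is

$$x-\hat x=U_k\big[(I_k-A^\dagger A)\,c-\sigma A^\dagger M_{\mathcal S}\epsilon\big].$$

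The vectors $c$ and $M_{\mathcal S}\epsilon$ are independent and centred, with identity covariances. The matrix $I_k-A^\dagger A$ is an orthogonal projection of rank $k-\operatorname{rank}A$. Hence

$$\mathbb E[\mathrm{MSE}_{\mathcal S}]=k-\operatorname{rank}A+\sigma^2\|A^\dagger\|_F^2. \tag{2}$$

Subtracting the same formula for $\mathcal S\setminus\{v\}$ and using $\sigma^2=k/(N\cdot\mathrm{SNR})$ gives

$$\mathbb E[\mathrm{MSE}_{\mathcal S}]-\mathbb E[\mathrm{MSE}_{\mathcal S\setminus\{v\}}]=\frac{\tau(\mathcal S,v)}{\mathrm{SNR}}-d. \tag{3}$$

The main theorem says that $\tau$ and the SNR decide whether (3) is positive, without reference to $d$.

**Theorem 1** ([1, Theorem 1]). For every sample set $\mathcal S$ and every $v\in\mathcal S$,

$$\text{removing } v \text{ improves } \mathcal S\iff \mathrm{SNR}<\tau(\mathcal S,v).$$

*Proof.* See Appendix A. ∎

An improvement is therefore possible at some noise level exactly when $\tau>0$. The next result counts how often this occurs as vertices are added one at a time.

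**Theorem 2** ([1, Theorem 2]). List the vertices in any order $v_1,\dots,v_N$ and put $\mathcal S_i=\{v_1,\dots,v_i\}$. Then $\tau(\mathcal S_i,v_i)>0$ for exactly $k$ values of $i$.

*Proof.* See Appendix C. ∎

For a greedy scheme that is optimal without noise, meaning that its first $k$ vertices form a uniqueness set, these are the first $k$ steps.

**Theorem 3** ([1, Theorem 3]). In the notation of Theorem 2, suppose that $\mathcal S_k$ is a uniqueness set. Then

$$\tau(\mathcal S_m,v)>0\quad\text{for } m\le k \text{ and } v\in\mathcal S_m,$$

$$\tau(\mathcal S_m,v)\le0\quad\text{for } m>k \text{ and } v\in\mathcal S_m\setminus\mathcal S_k .$$

*Proof.* See Appendix D. ∎

## VI. Example

The projections used in the proofs can be checked by hand on the path with vertices $1,2,3$. Take the combinatorial Laplacian and $k=2$, so that the bandlimited signals are the arithmetic progressions. Sampling from left to right gives

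$$R_{\mathcal S_1}=\frac15\begin{bmatrix}5\\2\\-1\end{bmatrix},\qquad R_{\mathcal S_2}=\begin{bmatrix}1&0\\0&1\\-1&2\end{bmatrix},\qquad R_{\mathcal S_3}=\frac16\begin{bmatrix}5&2&-1\\2&2&2\\-1&2&5\end{bmatrix}.$$

The squared Frobenius norms are $6/5$, $7$ and $2$, so the successive thresholds are $4/5$, $58/15$ and $-10/3$.

The third sample leaves the rank unchanged. Projecting the *rows* of $[\,R_{\mathcal S_2}\ \ 0\,]$ onto the arithmetic progressions gives $R_{\mathcal S_3}$, so the larger set has the smaller norm.

The second sample raises the rank. Projecting the *columns* of $R_{\mathcal S_2}$ onto the line through $(5,2,-1)^T$ gives $[\,R_{\mathcal S_1}\ \ 0\,]$, so the smaller set has the smaller norm.

## VII. Discussion

The whole proof of Theorem 1 is the calculation (1)–(3) together with Appendix A. The calculation is a condensed form of the one in [1]. The simplification lies in what follows it: equation (5) replaces Lemmas 4–6 of [1]. This removes the singular values, the Gram matrices, the interlacing theorem and the counting of zero eigenvalues. No update formula or matrix monotonicity theorem takes their place, and rank-deficient sample sets need no separate treatment.

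The argument also separates two facts that [1] proves together. Theorem 1 needs only that $d=0$ forces $\tau\le0$. The converse is first needed for Theorems 2 and 3.

Both facts rely on $AA^\dagger$ and $B^\dagger B$ being orthogonal projections. Their counterparts for Laplacian-regularised reconstruction are generally not projections, so simplifying the analysis of that method in [2] would need a further idea.

## Appendix A: Proof of Theorem 1

*Proof.* Append a zero column to $B^\dagger$ to form $G=[\,B^\dagger\ \ 0\,]$. Then $GA=B^\dagger B$, and so

$$(B^\dagger B)\,A^\dagger=G\,(AA^\dagger). \tag{4}$$

If $d=1$, the theorem is immediate from (3).

If $d=0$, then $A$ and $B$ have the same row space, so $B^\dagger B=A^\dagger A$ and (4) reads

$$A^\dagger=G\,(AA^\dagger). \tag{5}$$

Each row of $A^\dagger$ is thus an orthogonal projection of the corresponding row of $G$. Hence $\|A^\dagger\|_F\le\|G\|_F=\|B^\dagger\|_F$, and $\tau(\mathcal S,v)\le0$ by (1). Then (3) is not positive and $\mathrm{SNR}>\tau(\mathcal S,v)$, so both sides of the equivalence are false. ∎

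## Appendix B: Under LS Reconstruction, $\tau>0\iff d=1$

**Lemma 1.** We have $\tau(\mathcal S,v)>0$ if and only if deleting the row of $v$ lowers the rank of $M_{\mathcal S}U_k$.

*Proof.* Appendix A shows that $d=0$ gives $\tau\le0$, so let $d=1$. The inclusion $\operatorname{col}(A)\subseteq\operatorname{col}(B)\times\mathbb R$ is then an equality, because the dimensions agree. Therefore

$$AA^\dagger=\begin{bmatrix}BB^\dagger&0\\0&1\end{bmatrix}. \tag{6}$$

The right side of (4) is now $[\,B^\dagger BB^\dagger\ \ 0\,]=G$, so (4) reads

$$(B^\dagger B)\,A^\dagger=G .$$

Each column of $G$ is thus an orthogonal projection of the corresponding column of $A^\dagger$. The last column of $G$ is zero, while that of $A^\dagger$ is non-zero by (6). Hence $\|B^\dagger\|_F=\|G\|_F<\|A^\dagger\|_F$, and $\tau>0$ by (1). ∎

## Appendix C: Proof of Theorem 2

*Proof.* As $i$ runs from $0$ to $N$, the rank of $M_{\mathcal S_i}U_k$ goes from $0$ to $k$ in steps of $0$ or $1$. Exactly $k$ of the steps equal $1$. By Lemma 1, these are the steps with $\tau(\mathcal S_i,v_i)>0$. ∎

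## Appendix D: Proof of Theorem 3

*Proof.* Since $\mathcal S_k$ is a uniqueness set, the $k$ rows of $M_{\mathcal S_k}U_k$ are linearly independent. For $m\le k$, the rows of $M_{\mathcal S_m}U_k$ are among them, so deleting any one lowers the rank. For $m>k$ and $v\in\mathcal S_m\setminus\mathcal S_k$, both $\mathcal S_m$ and $\mathcal S_m\setminus\{v\}$ contain $\mathcal S_k$, so the rank is $k$ before and after the deletion. Lemma 1 gives both claims. ∎
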